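# Generalised gossiping on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalised gossip problem, $n$ agents must share their secrets up to epistemic depth $d$ using as few calls as possible. Cooper, Herzig, Maffre, Maris and Régnier proved that $(d+1)(n-2)$ calls are necessary, and that they suffice if the communication graph contains $K_{2,n-2}$. We determine the optimum to within one call for every depth and every connected graph $G$ with $n\ge3$. It is $(d+1)(n-2)+(d-1)\delta(G)$ or one more, where $\delta(G)$ is a connectivity parameter which vanishes exactly when $G$ has a spanning caterpillar. We obtain the exact optimum for graphs without 4-cycles, and for one-way calls when every link can be used in either direction. For each fixed $d\ge2$, minimising the number of calls is NP-hard with both two-way and one-way calls.

## 1 Introduction

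Each of $n$ agents holds a secret, and a graph $G$ specifies who can call whom. The classical gossip problem asks for a shortest sequence of calls after which everybody knows every secret [8]. For a connected graph, the answer is $2n-4$ if $G$ contains a 4-cycle and $2n-3$ otherwise [1, 3, 11].

Herzig and Maffre [9] and Cooper, Herzig, Maffre, Maris and Régnier [5] studied deeper goals. At depth 2 everybody must know that everybody knows every secret, and so on. The main theorem of [5] says that depth $d$ requires $(d+1)(n-2)$ calls. This is attained if $G$ contains $K_{2,n-2}$, and one more call suffices if $G$ has a Hamiltonian path or, more generally, a spanning caterpillar. For other graphs the upper bound of [5] is $d(2n-3)$, which leaves a factor approaching 2 between the bounds. The complexity of finding the optimum is posed there as an open problem.

We reduce the gap to one call. For every connected graph with $n\ge3$ and every $d\ge1$, we prove that the optimum satisfies
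$$
(d+1)(n-2)+(d-1)\delta(G)\;\le\;\mathrm{opt}(G,d)\;\le\;(d+1)(n-2)+(d-1)\delta(G)+1 .
$$
Here $n-1+\delta(G)$ is the least number of edges of $G$, repetitions allowed, in a connected spanning multigraph whose non-pendant bridges all lie on one path. The upper value is exact if $G$ has no 4-cycle. The main difficulty is the lower bound, since a protocol may reach each depth at many places independently and may work on several depths at once.

Related hardness results concern depth 1. Gossiping is NP-complete if each link may be used only once [7, 10], and minimising calls is NP-hard when only prescribed agents have to be connected [2, 12]. Here links may be reused and all goals must be attained, so depth 1 is easy. Van Ditmarsch and Gattinger [6] study higher-order goals in a different model, in which only the secrets are exchanged.

Section 2 translates epistemic goals into conditions on the order of calls. Section 3 proves the bounds above, and Section 4 treats one-way calls. Section 5 contains the complexity results, and Section 6 lists what remains open.

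## 2 Epistemic goals and the order of calls

Throughout, $G$ is a connected graph on a set $V$ of $n\ge3$ agents, and $d\ge1$. We use the model of [5]. A plan is a sequence of calls along edges of $G$. In a call, two agents share all their knowledge and know, to any depth, that they have done so. The goal of Gossip$_G(d)$ consists of all fluents $K_{i_1}\cdots K_{i_r}s_j$ with $r\le d$, where $s_j$ is the secret of $j$ and $K_i$ reads "$i$ knows". We write $\mathrm{opt}(G,d)$ for the length of a shortest solution plan.

The calls of a plan carry a well-known partial order (see [13] and the account in [4]). We write $c\preceq c'$ if $c=c'$ or if there is a chronological sequence of calls from $c$ to $c'$ in which consecutive calls share an agent. By induction on the length of the plan, a fluent $K_{v_r}\cdots K_{v_1}s_{v_0}$ with $v_1\ne v_0$ holds exactly when there are calls
$$c_0\preceq c_1\preceq\dots\preceq c_r\qquad\text{with } v_k\in c_k \text{ for all } k .$$
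Such a chain may repeat a call. Hence a plan is a solution exactly when every sequence of $d+1$ agents is met, in order, by a chain.

Let $U_r$ be the set of calls $c$ such that every sequence of $r$ agents is met by a chain $c_1\preceq\dots\preceq c_r\preceq c$. The set $U_0$ contains all calls, and each $U_r$ is closed upwards. Since the calls of any one agent are totally ordered, we have:

* **(F1)** A plan solves Gossip$_G(d)$ if and only if every agent takes part in a call of $U_d$.
* **(F2)** $c\in U_{r+1}$ if and only if every agent takes part in a call $c'\in U_r$ with $c'\preceq c$.

An *ideal* is a set $J$ of calls which is closed downwards. A *next call* for $J$ is a minimal call outside $J$. Distinct next calls share no agent, and every call outside $J$ is above or equal to a next call. If $f$ is a next call and $g$ is maximal in $J$, we have the following **exchange rule**: either $f$ and $g$ share an agent, and then $g\preceq f$, or they do not, and then $J+f-g$ is an ideal.

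A *journey* is a possibly empty walk along calls made at increasing times. One-way calls are followed from sender to receiver. An edge or call *crosses* a set of agents if exactly one of its ends is in the set, and is *inside* the set if both are. Two parallel edges count as a cycle.

## 3 Minimising the number of calls on an arbitrary graph

For agents $s,t$, an *$(s,t)$-backbone* is a multiset $H$ of edges of $G$ such that $(V,H)$ is connected and every set $Y\subseteq V\setminus\{s,t\}$ with $|Y|\ge2$ is crossed by at least two edges of $H$. It is *strict* if this also holds when $|Y|=1$, and *closed* if $s=t$.

Let $h$ be the least size of a backbone, over all $s$ and $t$, and put
$$\delta(G)=h-(n-1).$$
Thus $\delta(G)=0$ if and only if $G$ has a spanning caterpillar, that is, a spanning tree consisting of a path with pendant vertices attached.

We begin with the protocol. Its basic step passes a message to every agent and collects the acknowledgements, a task known as polling [15]. We schedule it by an ear decomposition, in the manner of Robbins [16].

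**Lemma 1.** *Let $H$ be an $(s,t)$-backbone. There is a sequence of at most $|H|$ calls, with first call $\alpha$ and last call $\omega$, in which every agent takes part in a call $c$ with $\alpha\preceq c\preceq\omega$. If $H$ is strict, there is a sequence of at most $|H|$ one-way calls in which every agent is visited by a journey from $s$ to $t$.*

**Proof.** We grow a set $R$ of agents and a schedule of one-way calls on distinct edges of $H$ inside $R$. Each $v\in R$ has a moment $\tau(v)$, at which no call is made, such that some journey from $s$ to $t$ is at $v$ at that moment. We start with a path from $s$ to $t$, called in order.

Suppose that an edge crossing $R$ is not a bridge of $H$. It then lies on a path whose interior is outside $R$ and whose ends $u,u'$, possibly equal, are in $R$. Name the ends so that $\tau(u)\le\tau(u')$. Schedule the path from $u$ to $u'$ in a short interval around $\tau(u)$ containing no other call. Its interior vertices can now be added to $R$.

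Eventually every edge $uv$ with $u\in R$ and $v\notin R$ is a bridge. Its far side avoids $R$, hence $s$ and $t$, and so consists of $v$ alone. If $H$ is strict this is impossible, so $R=V$ and the second claim follows.

For the first claim, make all calls two-way and insert each such call $uv$ close to $\tau(u)$. Let $\alpha$ be the first call of $s$ and $\omega$ the last call of $t$, and keep only the calls $c$ with $\alpha\preceq c\preceq\omega$. ∎

**Proposition 2.** *Gossip$_G(d)$ has a solution with at most $(d+1)(n-2)+(d-1)\delta(G)+1$ calls.*

**Proof.** Let $\Sigma$ be the two-way sequence given by Lemma 1 for a smallest backbone. Use the following protocol.

* *Pass 1:* in a spanning tree containing the edge $\alpha$, call the other $n-2$ edges from the leaves towards $\alpha$, and then call $\alpha$.
* *Passes $2,\dots,d$:* alternately $\Sigma$ and its reverse, each without its first call.
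* *Pass $d+1$:* in a spanning tree containing the latest call, call the other $n-2$ edges, moving away from it.

By (F2), the last call of pass $r\le d$ is in $U_r$. By (F1), the plan is a solution. Its length is at most $2n-3+(d-1)(h-1)$, which is the stated number. ∎

The lower bound needs three lemmas. The first says that a backbone is wasteful if one of its ends lies on a cycle.

**Lemma 3.** *Let $H$ be an $(s,t)$-backbone in which $s$ lies on a cycle. Then $|H|\ge h+1$. If $t$ also lies on a cycle and $|H|=h+1$, then $H$ is an $(s,s)$-backbone.*

**Proof.** Let $C$ be the 2-edge-connected component of $s$. Put $u=t$ if $t\in C$. Otherwise let $u\in C$ be the end of the bridge leaving $C$ towards $t$. Every path from $C$ to $t$ contains $u$. Delete an edge $uu'$ inside $C$, obtaining a connected multigraph $H'$.

Suppose that a set $Y\subseteq V\setminus\{u',t\}$ with $|Y|\ge2$ is crossed only once by $H'$. A path from $u'$ to $t$ in $H'$ then avoids $Y$, so $u\notin Y$. Hence $Y$ is crossed only once by $H$. It follows that $Y$ avoids $C$, and in particular $s$, a contradiction. Thus $H'$ is a $(u',t)$-backbone and $|H|\ge h+1$.

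If $t\notin C$ lies on a cycle, the same argument applies to the end $t$ of $H'$ and gives $|H|\ge h+2$. If $t\in C$, no bridge separates $s$ from $t$, so $H$ is an $(s,s)$-backbone. ∎

In the next two lemmas, $\sigma$ is a sequence of calls and $S$ is a non-empty set of *full* calls of $\sigma$. A call $c$ is full if every agent takes part in some call $c'\preceq c$. A *key* is a call $e$ with $e\preceq c$ for all $c\in S$. In particular, the first call of each agent is a key.

Let $N(e)$ be the number of calls $c$ of $\sigma$ with $e\not\preceq c$. If an ideal $J$ omits $e$, then $N(e)\ge|J|$.

The following lemma adapts the technique of reordering calls and minimising a tree component, used for depth 1 by Bumby [3] and by Kleitman and Shearer [11].

**Lemma 4.** *Some key $e$ has $N(e)\ge n-3$.*

**Proof.** Consider ideals $J$ with $n-2$ calls. They exist because $\sigma$ connects all agents. Each multigraph $(V,J)$ has at least two components which are trees, and so $J$ contains no full call. If some such $J$ leaves an agent isolated, the first call of that agent is a key outside $J$, and we are done.

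Otherwise choose $J$ and two tree components $W,W'$, minimising first $|W|+|W'|$ and then $|W|$. Let $f$ be a next call. If $f$ missed $W$, exchanging it for the last call of $J$ inside $W$ would split $W$ into two tree components, with a smaller sum. The same holds for $W'$, so $f$ joins $W$ and $W'$.

Let $g$ be the last call of $J$ inside $W$. If $f$ and $g$ shared no agent, the ideal $J+f-g$ would divide $W\cup W'$ into two trees, one properly contained in $W$. Hence $g\preceq f$ for every next call $f$. So $g$ is a key, and the ideal $J-g$ omits it. ∎

Call $\sigma$ *rooted* if each call after the first shares an agent with an earlier call. The calls in which some agent appears for the first time then form a spanning tree $B$. Call $G$ *exceptional* if it contains a 4-cycle and has a closed backbone with at most $h+1$ edges. The next lemma is the main step.

**Lemma 5.** *If $\sigma$ is rooted, some key $e$ has $N(e)\ge h-1$. If moreover the first call is a non-pendant edge of $B$ and $G$ is not exceptional, some key $e$ has $N(e)\ge h$.*

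**Proof.** Let the first call be $ss'$. Deleting it from $B$ leaves two trees, which we root at $s$ and $s'$. Let $D_v$ consist of $v$ and its descendants. Let $\mathcal W$ consist of $V$ and all sets $D_v$ with at least two agents. We call these sets *members*. Any two members are nested or disjoint.

Each member has a call of $B$ inside it, and all calls of $B$ are keys. The only call of $B$ crossing $D_v$ is the first call of $v$, which is earlier than every call inside $D_v$.

For an ideal $J\supseteq B$, say that a member is *$J$-isolated* if no call of $J\setminus B$ crosses it. We use two facts.

* **(a)** If $W$ is $J$-isolated, every call of $J$ above a call inside $W$ is itself inside $W$. Hence the last call of $J$ inside $W$ is maximal in $J$, and every call of $S\cap J$ is inside $W$.
* **(b)** If a multiset $E$ of edges crosses every member avoiding an agent $t$, then $B+E$ is an $(s,t)$-backbone. Indeed, a set avoiding $s$ and crossed only once by $B$ is some $D_v$. If in addition $ss'$ is non-pendant in $B$, then $s$ lies on a cycle of $B+E$, because $D_s$ and $D_{s'}$ are members and one of them avoids $t$.

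A *configuration* consists of an ideal $J\supseteq B$, a multiset $E$ of edges of $G$, and one or two disjoint members, called *active*, such that:

1. each active set is a minimal $J$-isolated member;
2. $|E|\le|J\setminus B|$, and $E$ includes the calls of $J\setminus B$ inside active sets;
3. $E$ crosses every member which contains no active set;
4. if there are two active sets, an edge of $G$ joins them.

A configuration exists. Take $J=\sigma$ and $E=\sigma\setminus B$. By (a), the $J$-isolated members intersect and are therefore nested. Make the smallest one active.

The *weight* of a configuration is the number of calls of $J$ inside active sets. Fix a configuration of minimum weight.

*Claim.* Let $W$ be active, and suppose that the last call $g$ of $J$ inside $W$ is not a key. Let $(J',E')$ be either $(J-g,\,E-g)$ or $(J+f-g,\,E+f-g)$, where $f$ is a next call which crosses $W$ and shares no agent with $g$. If $E'$ crosses every member disjoint from $W$, then no member contained in $W$ is $J'$-isolated.

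To prove this, note that $g\notin B$. So $J'$ is an ideal containing $B$, and $|E'|\le|J'\setminus B|$. Also, $E'$ includes every call of $J'\setminus B$ with an end in $W$.

Suppose that $W$ contains $J'$-isolated members, and make the minimal ones the new active sets. If there are several, they are disjoint proper subsets of $W$. By condition 1 none is $J$-isolated, so each is crossed by $g$. There are thus at most two, and condition 4 holds.

A member containing no new active set is either disjoint from $W$, or contained in $W$ and not $J'$-isolated. In both cases $E'$ crosses it. We have found a configuration of smaller weight, which proves the claim.

*Case 1: there is one active set $W$.* Let $g$ be the last call of $J$ inside $W$. It is a key: otherwise the claim would apply to $(J-g,E-g)$, although $W$ remains isolated.

By (b), $B+E$ is an $(s,t)$-backbone for any $t\in W$. Therefore
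$$N(g)\ge|J|-1\ge|B+E|-1\ge h-1 .$$
If $ss'$ is non-pendant, (b) and Lemma 3 improve this to $N(g)\ge h$.

*Case 2: there are two active sets $W_1,W_2$.* By (a), no call of $S$ is in $J$, so next calls exist. Let $x$ be an edge of $G$ joining $W_1$ and $W_2$.

If a next call $f$ missed $W_1$, then $J+f$ and $E+x$, with $W_1$ alone active, would form a configuration of smaller weight. Condition 3 holds because $x$ crosses every member containing $W_2$ but not $W_1$. By symmetry, every next call joins $W_1$ and $W_2$.

Take a next call $f_0$, with end $t\in W_1$. By (b), $H=B+E+f_0$ is an $(s,t)$-backbone. As $B$ is a spanning tree, $t$ lies on a cycle of $H$. Lemma 3 gives
$$|J|\ \ge\ |H|-1\ \ge\ h. \tag{1}$$

Let $g_i$ be the last call of $J$ inside $W_i$. Suppose that some next call $f$ shares no agent with $g_1$, and put $J'=J+f-g_1$. If $g_1$ is a key, then $N(g_1)\ge|J'|\ge h$ and we are done.

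If it is not, put $E'=E+f-g_1$. This multiset crosses every member disjoint from $W_1$, since $f$ crosses those containing $W_2$. By the claim, it also crosses every member contained in $W_1$. Finally, $f$ crosses the members containing $W_1$ but not $W_2$. So $J$ and $E'$, with $W_2$ alone active, form a configuration of smaller weight, a contradiction.

By symmetry, we may now assume that every next call shares an agent with both $g_1$ and $g_2$. There are then at most two next calls.

* If there is one, it is a key, and by (1) it has $N\ge|J|\ge h$.
* If there are two, they form a 4-cycle with $g_1$ and $g_2$. The call $g_1$ is below both, so it is a key, and $N(g_1)\ge|J|-1\ge h-1$. Suppose that $N(g_1)=h-1$ and $ss'$ is non-pendant. Then $|H|=h+1$ by (1), and $s$ lies on a cycle of $H$ by (b). By Lemma 3, $H$ is a closed backbone, so $G$ is exceptional. ∎

We now cut an arbitrary plan into one piece for each depth. The pieces need not be rooted. We root each by prefixing a tree, whose cost is recovered from the preceding piece.

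**Theorem 6.** *For every connected graph $G$ with $n\ge3$ and every $d\ge1$,*
$$\mathrm{opt}(G,d)=(d+1)(n-2)+(d-1)\delta(G)+\varepsilon$$
*for some $\varepsilon=\varepsilon(G,d)\in\{0,1\}$. We have $\varepsilon=1$ if $G$ has no 4-cycle, and also if $d\ge2$ and $G$ is not exceptional.*

**Proof.** The upper bound is Proposition 2. For the lower bound, take any solution plan.

For $1\le r\le d$, let $S_r$ be the set of minimal calls of $U_r$. It is a non-empty matching. Let $T_r$ be a smallest subtree of $G$ containing the edges of $S_r$, and let $w_r$ be its number of edges. A matching extends to a spanning tree of any connected graph containing it, so every connected set of calls containing $S_r$ has at least $w_r$ calls.

Put $A_0=U_0$, $A_r=U_r\setminus S_r$ for $1\le r\le d$, and $A_{d+1}=\emptyset$. These sets are closed upwards. They are nested, since (F2) and $n\ge3$ give $U_{r+1}\subseteq A_r$. Hence the pieces $P_r=A_r\setminus A_{r+1}$, for $0\le r\le d$, partition the plan.

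*The first piece.* The set $P_0$ is an ideal in which the calls of $S_1$ are full. The calls above or equal to a key are connected and include $S_1$. So Lemma 4 gives
$$|P_0|\ \ge\ n-3+w_1. \tag{2}$$

*The middle pieces.* For $1\le r<d$, list the edges of $T_r$ so that each one after the first meets an earlier one. Let $\sigma_r$ be this list followed by $P_r$ in its original order.

Every call of $P_r$ shares an agent with an earlier call of $U_r$. That call is not in $A_{r+1}$, so it belongs to $P_r$ or to $S_r\subseteq T_r$. Thus $\sigma_r$ is rooted.

Let $c\in S_{r+1}$ and let $v$ be an agent. By (F2), there is a chronological sequence from a call of $U_r$ involving $v$ to $c$, in which consecutive calls share an agent. Its first call is in $S_r\cup P_r$ and all the others are in $P_r$. It therefore survives in $\sigma_r$, and so $c$ is full in $\sigma_r$. Lemma 5, with $S=S_{r+1}$, gives
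$$w_r+|P_r|\ \ge\ h-1+w_{r+1}. \tag{3}$$

*The last piece.* By (F1), every agent takes part in a call above or equal to a call of $S_d$. So $T_d$ and $P_d$ together connect all agents, and
$$w_d+|P_d|\ \ge\ n-1. \tag{4}$$

When we add (2), (3) and (4), all the $w_r$ cancel. The plan has at least
$$2n-4+(d-1)(h-1)=(d+1)(n-2)+(d-1)\delta(G)$$
calls.

Now let $d\ge2$ and suppose that $G$ is not exceptional. If $|S_1|=1$, then $w_1=1$ and $|P_0|\ge n-1$, so (2) is strict. Otherwise $T_1$ contains two disjoint edges and hence a non-pendant edge. Starting $\sigma_1$ with that edge makes (3) strict for $r=1$, by Lemma 5. In both cases $\varepsilon=1$.

Graphs without 4-cycles are not exceptional. For these graphs the remaining case $d=1$ is the classical value $2n-3$ [3, 11]. ∎

**Corollary 7.** *If $G$ is a tree with $n\ge3$ vertices, $\ell$ leaves and diameter $D$, then*
$$\mathrm{opt}(G,d)=2n-3+(d-1)(2n-1-\ell-D).$$

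**Proof.** An $(s,t)$-backbone contains every edge, and at least two copies of each non-pendant edge off the path from $s$ to $t$. There are $n-1-\ell$ non-pendant edges, and a path contains at most $D-2$ of them. Doubling exactly those off a longest path gives a backbone. Hence $\delta(G)=n+1-\ell-D$. ∎

For example, take $k\ge2$ paths of length 2 with a common end. For large $k$, the bounds of [5] are about $(d+1)n$ and $2dn$. The optimum is $2n-3+3(d-1)(k-1)$, which is about $(3d+1)n/2$.

## 4 One-way communications

In a one-way call, the receiver learns all that the sender knows, and that the sender knows it. The sender learns nothing. A plan attains depth $d$ exactly when every sequence of $d+1$ agents is visited, in order, by a journey, where one visit may serve for consecutive equal entries. It is shown in [5] that $(d+1)(n-1)$ calls are necessary, and that they suffice given a Hamiltonian path of links usable in both directions.

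We assume that every edge of $G$ may be used in either direction, and denote the optimum by $\mathrm{opt}^{\to}(G,d)$. Let $h^{\to}$ be the least size of a strict backbone, and put $\delta^{\to}(G)=h^{\to}-(n-1)$. A spanning tree is a strict backbone exactly when it is a path. So $\delta^{\to}(G)=0$ if and only if $G$ has a Hamiltonian path.

**Proposition 8.** $\mathrm{opt}^{\to}(G,d)\le(d+1)(n-1)+(d-1)\delta^{\to}(G)$.

**Proof.** Take a smallest strict backbone, with ends $s,t$, and its one-way sequence from Lemma 1. First gather all secrets at $s$ along a spanning tree. Then make $d-1$ passes, alternating between this sequence and the one obtained by reversing both time and directions. Finally broadcast along a spanning tree from the end reached.

Any agent can be visited during any one of these $d+1$ passes, and the journeys concatenate. The length is at most $2(n-1)+(d-1)h^{\to}$. ∎

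For a set $X$ of agents, let $w(X)$ be the least number of edges of a subtree of $G$ containing $X$.

**Lemma 9.** *Let $\sigma$ be a sequence of one-way calls in which every agent has a journey to every agent of a non-empty set $X$. Then $|\sigma|\ge n-1+w(X)$. If every sender other than some fixed agent $s$ has previously received a call, then $|\sigma|\ge h^{\to}+w(X)$.*

**Proof.** The journeys from any agent $v$ use at least $w(X)$ calls. It suffices to find $v$ for which $n-1$ calls, respectively $h^{\to}$ calls, lie on no journey from $v$.

Let $\varphi(Y)$ be the time of the first call from a set $Y$ to its complement, or $\infty$ if there is none. If $Y\neq\emptyset$ and $\varphi(Y)=\infty$, then $X\subseteq Y$. So disjoint non-empty sets have different values of $\varphi$.

For the first claim, choose $v$ maximising $\varphi(\{v\})$. The first calls sent by the other $n-1$ agents are all made before $v$ sends.

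For the second, note that every agent other than $s$ receives a call. The first calls they receive form a spanning tree $B$ directed away from $s$. Let $D_u$ consist of $u$ and its descendants. Put $Z_0=V$, and let $Z_{i+1}$ maximise $\varphi$ among the sets $D_u\subsetneq Z_i$. This process ends with a singleton $\{v\}$.

Suppose that $v\notin D_u$, and let $i$ be largest with $D_u\subseteq Z_i$. Then $D_u$ is a proper subset of $Z_i$ disjoint from $Z_{i+1}$, so $\varphi(D_u)<\varphi(Z_{i+1})$. Consider the first call leaving $D_u$ and the first call received by $u$, which is earlier. Each has an end outside $Z_{i+1}$ and is made before any journey from $v$ leaves $Z_{i+1}$. So neither lies on such a journey. The other calls of $B$ form the path from $s$ to $v$, and are made before $v$ sends.

No call of $B$ leaves a set $D_u$. Hence $B$, together with the first calls leaving the sets $D_u$ that avoid $v$, is a strict $(s,v)$-backbone. None of its calls lies on a journey from $v$. ∎

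**Theorem 10.** *For every connected graph $G$ with $n\ge3$, with links usable in either direction, and every $d\ge1$,*
$$\mathrm{opt}^{\to}(G,d)=(d+1)(n-1)+(d-1)\delta^{\to}(G).$$

**Proof.** By Proposition 8, only the lower bound remains. Take a solution plan. The *level* of $v$ at a given time is the largest $r$ such that every sequence of $r$ agents is visited by a journey which has arrived at $v$ by then. Levels start at 0, finish at $d$ or more, and never decrease along a journey.

For $r<d$, let $P_r$ consist of the calls whose sender has level $r$. Let $P_d$ contain the other calls. For $1\le r\le d$, let $X_r$ be the set of agents who first reach level at least $r$ through a call whose sender has level less than $r$. It contains the first agent to reach level at least $r$. Put $w_r=w(X_r)$.

We show that, for $0\le r<d$, every agent $v$ has a journey within $P_r$ to every other agent $x\in X_{r+1}$. Let $c$ be the call through which $x$ first reaches level at least $r+1$. Among the journeys from $v$ to $x$ completed by the end of $c$, choose one departing as late as possible, and stop it when it first reaches $x$.

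Every sequence $v_1,\dots,v_r,v$ is visited on the way to $x$ by the end of $c$. So $v$ has level at least $r$ at the chosen departure. The last sender has level at most $r$, by the choice of $c$ and the definition of $X_{r+1}$. Hence the whole journey is in $P_r$.

Lemma 9 now gives $|P_0|\ge n-1+w_1$.

For $1\le r<d$, prefix to $P_r$ a broadcast along a smallest tree containing $X_r$. Each sender in $P_r$ either belongs to $X_r$ or has received an earlier call of $P_r$. So the second part of Lemma 9 gives $w_r+|P_r|\ge h^{\to}+w_{r+1}$.

Finally, each agent outside $X_d$ receives a call of $P_d$, so $w_d+|P_d|\ge n-1$. Adding these inequalities gives at least $2(n-1)+(d-1)h^{\to}$ calls. ∎

## 5 Complexity of minimising the number of calls

The graph is now part of the input, and $d$ is fixed. Plans can be checked in polynomial time, so both problems below belong to NP.

**Theorem 11.** *For each fixed $d\ge2$, deciding whether $\mathrm{opt}^{\to}(G,d)=(d+1)(n-1)$ is NP-complete.*

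**Proof.** By Theorem 10, equality holds exactly when $G$ has a Hamiltonian path. ∎

For two-way calls, even the single call left undecided by Theorem 6 is hard to settle, and it stays hard when a smallest backbone is known.

**Theorem 12.** *For each fixed $d\ge2$, deciding whether $\mathrm{opt}(G,d)=(d+1)(n-2)$ is NP-complete, even if a spanning caterpillar of $G$ is supplied.*

**Proof.** Given a graph $F$ together with a Hamiltonian path $v_1,\dots,v_m$, where $m\ge3$, it is NP-complete to decide whether $F$ has a Hamiltonian cycle [14]. Replace $v_1$ by two copies $x,y$ with the same neighbours. The resulting graph $F'$ has a Hamiltonian path from $x$ to $y$ if and only if $F$ has a Hamiltonian cycle.

To obtain $G$, attach a pendant vertex to each vertex of $F'$. Then add two new 4-cycles $a_1a_2a_3a_4$ and $b_1b_2b_3b_4$, and the edges $xa_1$, $yb_1$ and $a_3b_3$. Every vertex is on or adjacent to the path
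$$v_m,\dots,v_2,\;x,\;a_1,a_2,a_3,\;b_3,b_2,b_1,\;y .$$
This gives a spanning caterpillar, so $h=n-1$.

Suppose that $\mathrm{opt}(G,d)=(d+1)(n-2)$. By Theorem 6, $G$ has a closed backbone with at most $n$ edges. Such a backbone is a star or a cycle with pendant vertices attached, and $G$ has no spanning star. The cycle contains all of $F'$, because of the pendant vertices of $G$. It contains $a_2$ or a neighbour of $a_2$, so it uses both $xa_1$ and $yb_1$. Its part in $F'$ is a Hamiltonian path from $x$ to $y$.

Conversely, suppose that such a path exists. Let $\Pi$ be the sequence of calls along $a_1,x,\dots,y,b_1$ in which each vertex of $F'$ calls its pendant neighbour between its two calls on the path. Make $d+1$ passes, each consisting of two chains:

| | first chain | second chain |
|---|---|---|
| odd passes | $a_1a_2,\ \Pi,\ b_1b_2$ | $a_3a_4,\ a_3b_3,\ b_3b_4$ |
| even passes | $b_1b_4,\ \Pi$ reversed, $a_1a_4$ | $b_2b_3,\ a_3b_3,\ a_2a_3$ |

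Each pass is a spanning forest with two trees, so it has $n-2$ calls. Both opening calls of a pass meet both closing calls of the previous pass. Hence each of its calls is above all calls of the previous pass. By (F2), pass $r+1$ is contained in $U_r$. By (F1), the plan is a solution. ∎

## 6 Discussion and conclusion

On every connected graph with at least three agents, each epistemic depth beyond the first costs $n-2+\delta(G)$ two-way calls, up to one call in total. With one-way calls on links usable in either direction, it costs exactly $n-1+\delta^{\to}(G)$ calls. Going back and forth over one smallest backbone is therefore within one call of optimal in the first model, and doing so over a smallest strict backbone is optimal in the second. Both optimisation problems are NP-hard at every fixed depth $d\ge2$, which answers the question of [5].

Several questions remain. For exceptional graphs we have not characterised $\varepsilon(G,d)$. Theorem 12 rules out an efficient criterion unless P = NP, but a structural description may still exist. The lower bound of Theorem 10 applies to any digraph through its underlying graph, whereas our protocol reverses links, so the optimum for general digraphs is open. Finally, we have counted calls rather than parallel steps, and we do not know whether a similar formula holds for steps.
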